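# A Short Hardness Proof for Weight Constrained Maximum Split Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $N$ weighted entities must be divided into exactly $M$, or into between two and $M$, clusters of bounded weight, so that the least dissimilarity between entities of different clusters is as large as possible. Hansen, Jaumard and Musitu (1990) proved that both problems are strongly NP-hard when $M$ is part of the input, even with unit weights, and that both reduce to a sequence of bin-packing problems. Their strong hardness proof rests on the corresponding theorem for 3-PARTITION. We replace that proof, together with the transformations behind it, by one short reduction from INDEPENDENT SET, whose key step is a congruence. We also derive their algorithmic results from a single feasibility criterion.

**Résumé:** On veut répartir $N$ objets pondérés en exactement $M$ classes, ou en deux à $M$ classes, de poids borné et d'écart maximum. Hansen, Jaumard et Musitu (1990) ont établi que ces problèmes sont fortement NP-difficiles lorsque $M$ fait partie des données, même pour des poids unitaires. Nous le démontrons par une seule réduction, à partir du problème de l'ensemble stable, sans recourir à 3-PARTITION. Leurs résultats algorithmiques sont déduits d'un unique critère de réalisabilité.

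**Keywords:** Split; Constrained clustering; Bin-packing; Strong NP-completeness; Independent set.

## 1. Introduction

The separation of a partition is often measured by its split, i.e., the least dissimilarity between two entities placed in different clusters. For a given number of clusters, single linkage maximizes this criterion (Delattre and Hansen 1980), but it gives no control over the size of the clusters. Hansen, Jaumard and Musitu (1990), hereafter HJM, therefore bounded the weight of each cluster. They showed that the resulting problem is NP-complete (their Theorem 1), that it is strongly so with unit weights (their Theorem 2), and that it can be solved by a dichotomous search over bin-packing problems (their Theorem 3).

The deepest of these results is the second. HJM obtain it by replacing each number of a 3-PARTITION instance by a group of that many inseparable entities. Andreev and Räcke (2006) use the same device for balanced graph partitioning. This step is easy, and the difficulty lies in the theorem quoted: that packing remains hard when all sizes are polynomially bounded. Its standard proof (Garey and Johnson 1979, Section 4.2) goes from 3-DIMENSIONAL MATCHING to 4-PARTITION, by a multi-digit encoding, and from there to 3-PARTITION, by a further construction with pairing and filler elements.

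In this paper we use one reduction in place of this chain. It starts from INDEPENDENT SET in an arbitrary graph, and it assumes no hardness result about numbers. Each vertex receives a bin and a modulus. Each edge receives a number whose residue is zero at its two endpoints, and small and positive at every other vertex. Small positive residues cannot cancel, so an edge can be packed only at one of its endpoints.

Several ingredients are borrowed. The groups of entities are those of HJM. The use of one item to prescribe the rest of a bin, and of one distinguished copy among nearly equal items, comes from Garey and Johnson's proof for 4-PARTITION. Jansen, Kratsch, Marx and Schlotter (2013) encode a graph problem in bin-packing with polynomial sizes, by means of vector packing and non-averaging sets, to obtain a stronger, parameterized result. Sahu (2026) gives a direct reduction from three-dimensional matching to a related bin-filling problem. We have not seen the congruence encoding used below in earlier work.

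The algorithm is that of HJM in a shorter form, and we claim no new idea for it. Laber and Murtinho (2023) follow a similar approach for lower bounds on cluster sizes.

Section 2 fixes the notation, and Section 3 contains the hardness proof. The algorithm is treated in Section 4 and its subproblems in Section 5. Section 6 illustrates the reduction, and Section 7 concludes. Only two outside results are used:

- It is NP-complete to decide, given a simple graph $H$ and an integer $K$, whether $H$ has $K$ pairwise non-adjacent vertices. This is INDEPENDENT SET, or CLIQUE in the complementary graph (Karp 1972).
- A minimum spanning tree of a complete graph on $N$ vertices can be found in $O(N^2)$ operations (Prim 1957).

## 2. Definitions and Problem Statement

The entities $O_1,\dots,O_N$ have positive weights $w_1,\dots,w_N$ and dissimilarities $d_{kl}=d_{lk}\ge 0$, with $d_{kk}=0$. We are also given a bound $\bar w>\max_k w_k$ and an integer $M$ with $2\le M\le N$. The weight of a set of entities is the sum of the weights of its members.

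A partition $P$ into non-empty clusters **separates** two entities if it puts them in different clusters. If $P$ has at least two clusters, its **split** is

$$s(P)=\min\{d_{kl} : P \text{ separates } O_k \text{ and } O_l\}.$$

Call $P$ **admissible** if each cluster has weight at most $\bar w$ and the number of clusters lies between $M_0$ and $M$. We seek an admissible partition of maximum split. The choice $M_0=M$ gives **Problem $P1$** of HJM, and $M_0=2$ gives their **Problem $P2$**. All arguments apply to both choices, except where $P2$ is specified.

A **packing** of items of given sizes into $M$ bins assigns every item to a bin so that the sizes in each bin add up to at most its capacity. Bins may remain empty.

## 3. Complexity

The decision version of either problem is as follows.

**Instance:** The data of Section 2 and a threshold $\bar s$, all rational.

**Question:** Does some admissible partition have split at least $\bar s$?

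**Theorem 1.** *For both $P1$ and $P2$, with $M$ part of the input, the decision problem is NP-complete. It remains so when all weights equal 1, all dissimilarities are 0 or 1, $\bar s=1$, and $\bar w$ is an integer not exceeding $N$. In particular, it is strongly NP-complete.*

**Proof.** A partition can be checked in polynomial time, so the problem is in NP.

Let $H$ be a graph with vertices $1,\dots,n$ and edge set $E$, where $n\ge2$, and let $1\le K\le n$. For each vertex $v$ and each edge $e=\{i,j\}$ put

$$q_v=n^6+v,\qquad a_e=(q_iq_j)^2,\qquad A_v=\sum_{e\ni v}a_e,\qquad B=1+\sum_{v}A_v .$$

Take $n$ bins of capacity $nB+n-1$ and the items below. An item with **major part** $x$ and **minor part** $y$ has size $nx+y$.

| Item | Major part | Minor part |
|---|---|---|
| one vertex item for each vertex $v$ | $B-A_v$ | $0$ |
| one plain item for each edge $e$ | $a_e$ | $0$ |
| one marked item for each edge $e$ | $a_e$ | $1$ |
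| $K$ tokens | $0$ | $n-1$ |

We claim that a packing exists if and only if $H$ has an independent set of $K$ vertices.

*From an independent set $I$ of size $K$ to a packing.* Put vertex item $v$ in bin $v$, and add a token if $v\in I$. Every edge has an endpoint outside $I$. Put its marked item in the bin of such an endpoint, and its plain item in the bin of the other endpoint. In each bin the major parts add up to $B$. The minor parts come either from one token or from at most $n-1$ marked items, so they add up to at most $n-1$. Hence everything fits.

*From a packing to an independent set.* The capacity is less than $n(B+1)$, so the major parts in any bin add up to at most $B$. Since $\sum_vA_v=2\sum_ea_e$, the major parts of all items add up to $nB$. Thus every bin has major sum exactly $B$, and therefore minor sum at most $n-1$.

Two vertex items cannot share a bin, because $(B-A_u)+(B-A_v)>B$ for $u\ne v$. So each bin holds exactly one, and we call bin $v$ the one holding vertex item $v$.

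The major parts of the edge items in bin $v$ add up to $A_v$, which is a multiple of $q_v$. As $q_i\equiv i-v \pmod{q_v}$, we obtain

$$\sum (i-v)^2(j-v)^2\equiv 0 \pmod{q_v},\tag{1}$$

where the sum has one term for each edge item in bin $v$, and $\{i,j\}$ is the edge of that item. There are fewer than $n^2$ terms, each non-negative and less than $n^4$. The sum is thus less than $n^6<q_v$, so it is zero, and so is every term. Hence *every edge item lies in the bin of one of its endpoints.*

A token uses up the whole minor allowance $n-1$ of its bin. The tokens therefore occupy $K$ different bins, none of which holds a marked item. Let $I$ be the set of the corresponding vertices. The marked item of any edge lies in the bin of an endpoint, and that endpoint is not in $I$. So $I$ is independent, and the claim is proved.

*From items to entities.* Replace each item of size $t$ by a group of $t$ entities of weight 1. Let the dissimilarity be 0 within a group and 1 between groups, and set $M=n$, $\bar w=nB+n-1$ and $\bar s=1$. A partition has split at least 1 exactly when it divides no group. An admissible partition of this kind gives a packing. Conversely, a packing gives such a partition with exactly $n$ clusters, since each bin holds a vertex item.

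Finally, $a_e\le16n^{24}$, so the number of entities is $N=n^2B+|E|+K(n-1)=O(n^{28})$. The instance is therefore built in polynomial time. It also satisfies $M\le N$ and $1<\bar w\le N$. •

Theorem 1 contains both Theorem 1 and Theorem 2 of HJM. With general weights written in binary, HJM observe that $M=2$ is already hard: for $\bar s=0$ and $\bar w$ equal to half the total weight, the question is PARTITION itself.

## 4. General Algorithm

Let $T$ be any minimum spanning tree of the complete graph on the entities, with the dissimilarities as edge lengths. The **blocks at level $s$** are the vertex sets of the components left when all edges of length at least $s$ are removed from $T$. The first assertion below is classical (Rosenstiehl 1967).

**Lemma.** *The split of every partition with at least two clusters is the length of an edge of $T$. An admissible partition of split at least $s$ exists if and only if there are at least $M_0$ blocks at level $s$ and their weights can be packed into $M$ bins of capacity $\bar w$.*

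**Proof.** Suppose that $P$ separates $O_k$ and $O_l$. Then it separates the ends of some edge on the path of $T$ joining them. That edge has length at most $d_{kl}$, since exchanging it for $\{O_k,O_l\}$ gives a spanning tree. So $s(P)$ is the least length of an edge of $T$ whose ends are separated. In particular, $s(P)\ge s$ if and only if every cluster is a union of blocks at level $s$.

An admissible partition of split at least $s$ is thus a packing of the blocks with at least $M_0$ non-empty bins, and the stated conditions follow. Conversely, suppose they hold, and take the non-empty bins of a packing as clusters. While there are fewer than $M_0$ clusters, one of them contains at least two blocks. Detach one of these blocks as a new cluster. No weight bound is violated and no block is divided, so the final partition is admissible and has split at least $s$. •

The algorithm is as follows.

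**(a) Candidate values.** Find $T$ and list its distinct edge lengths $t_1<\dots<t_r$. Set $L=0$ and $U=r$.

**(b) Search.** While $L<U$, set $i=\lceil (L+U)/2\rceil$ and test the conditions of the Lemma at level $t_i$. If they hold, store the partition constructed in its proof and set $L=i$. Otherwise set $U=i-1$.

**(c) Output.** If $L=0$, report that no admissible partition exists. Otherwise return the last partition stored.

**Theorem 2.** *The algorithm solves $P1$ and $P2$ exactly. It uses at most $\lceil\log_2N\rceil$ bin-packing problems, each with $M$ bins and at most $N$ items, and $O(N^2)$ further operations.*

**Proof.** By the Lemma, the optimal split is some $t_{i^*}$. Put $i^*=0$ if there is no admissible partition. Again by the Lemma, the test at $t_i$ succeeds exactly when $i\le i^*$. Hence $L\le i^*\le U$ throughout, and $L=i^*$ at the end. If $i^*>0$, the last partition stored has split at least $t_{i^*}$ and is optimal.

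The number $U-L+1$ is initially at most $N$, and each test reduces it to at most half its value, rounded up. This bounds the number of tests. Apart from the packing, a test takes $O(N)$ operations, and step (a) takes $O(N^2)$. •

This proof also establishes Theorem 3 of HJM for their own algorithms WCMSC1 and WCMSC2. Their steps (c4) to (c6) reject a level exactly when the conditions of the Lemma fail. Their step (c9) is one way of detaching unions of blocks. After a success they advance to the index of the split actually found, which lies between $i$ and $i^*$, so the optimum is never passed over. One proviso is needed for WCMSC2, which omits (c9). If the packing uses a single bin, a block must still be detached, since one cluster is not admissible.

## 5. Solving the Bin-packing Problem

Each subproblem can be solved in finite time by trying all assignments of blocks to bins. Two cases, both identified by HJM, are polynomial.

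The first is that of unit weights and fixed $M$. Insert the blocks one at a time, and keep one partial packing for each attainable vector of bin loads. There are at most $(N+1)^M$ such vectors at each stage.

The second is that in which the number of clusters is not bounded above.

**Theorem 3.** *Problem $P2$ with $M=N$ can be solved in $O(N^2)$ operations. In the worst case, any deterministic algorithm for it must read $\Omega(N^2)$ dissimilarities.*

**Proof.** Each block can have its own bin, so a packing exists exactly when no block weighs more than $\bar w$. Theorem 2 then gives the upper bound.

For the lower bound take $N\ge3$, unit weights, $\bar w=2$, and $d_{kl}=1$ for all $k\neq l$. The partition returned separates at least $N(N-2)/2$ pairs. Suppose the dissimilarity of one of them was not read, and lower it to $1/2$. The output is unchanged and now has split $1/2$. But this pair, together with $N-2$ singletons, forms an admissible partition of split 1, a contradiction. •

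## 6. Example

To illustrate Section 3, let $H$ be the path with edges $\{1,2\}$ and $\{2,3\}$. Then $n=3$ and $(q_1,q_2,q_3)=(730,731,732)$. The residues of the edge numbers are:

| | mod 730 | mod 731 | mod 732 |
|---|---|---|---|
| $a_{12}=(730\cdot731)^2$ | 0 | 0 | 4 |
| $a_{23}=(731\cdot732)^2$ | 4 | 0 | 0 |

The edge items in bin 1 must have major sum divisible by 730. One or two items of edge $\{2,3\}$ would leave a residue of 4 or 8, so none can go there. Likewise, no item of edge $\{1,2\}$ can go in bin 3.

Each bin has a minor allowance of 2. For $K=2$, the tokens go in bins 1 and 3 with the plain items, and both marked items go in bin 2. This gives the independent set $\{1,3\}$. For $K=3$, every bin needs a token, and no room is left for a marked item.

## 7. Conclusions

When $M$ is part of the input, the strong NP-completeness of maximum split clustering with cardinality constraints follows from INDEPENDENT SET by one construction, whose correctness rests on a count of total size and on congruence (1). The same argument proves that bin-packing is strongly NP-complete. This could not have been avoided, since the Lemma reduces the unit-weight problem to bin-packing with sizes at most $N$. The instances produced are polynomial in size but large, as the constants were chosen to keep the verification short. The reduction to a logarithmic number of bin-packing problems follows from the Lemma and bisection.

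## References

ANDREEV, K., and RÄCKE, H. (2006), "Balanced Graph Partitioning," *Theory of Computing Systems, 39*, 929-939.

DELATTRE, M., and HANSEN, P. (1980), "Bicriterion Cluster Analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence, PAMI-2(4)*, 277-291.

GAREY, M. R., and JOHNSON, D. S. (1979), *Computers and Intractability: A Guide to the Theory of NP-Completeness*, San Francisco: Freeman.

HANSEN, P., JAUMARD, B., and MUSITU, K. (1990), "Weight Constrained Maximum Split Clustering," *Journal of Classification, 7*, 217-240.

JANSEN, K., KRATSCH, S., MARX, D., and SCHLOTTER, I. (2013), "Bin Packing with Fixed Number of Bins Revisited," *Journal of Computer and System Sciences, 79*, 39-49.

KARP, R. M. (1972), "Reducibility Among Combinatorial Problems," in *Complexity of Computer Computations*, Eds., R. E. Miller and J. W. Thatcher, New York: Plenum, 85-103.

LABER, E. S., and MURTINHO, L. (2023), "Optimization of Inter-group Criteria for Clustering with Minimum Size Constraints," *Advances in Neural Information Processing Systems, 36*; arXiv:2401.07091.

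PRIM, R. C. (1957), "Shortest Connection Networks and Some Generalizations," *Bell System Technical Journal, 36*, 1389-1401.

ROSENSTIEHL, P. (1967), "L'arbre minimum d'un graphe," in *Théorie des Graphes*, Ed., P. Rosenstiehl, Paris: Dunod, 357-368.

SAHU, A. (2026), "A Deterministic Separation Lemma," arXiv:2605.28138.
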